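# Strict Saddle Points Can Attract PadamP: The Projection Test and a Sharp Learning-Rate Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

A stationary point need not be a minimum. The optimizers AdamP and PadamP remove the radial part of an update when a cosine test finds the gradient almost orthogonal to the weights, and PadamP shrinks the threshold of this test with the learning rate $\eta_t$. We ask whether the test preserves the avoidance of strict saddles, and show that it does not. For regularly decaying learning rates with $\sum\eta_t^{3/2}<\infty$, there is a smooth objective on which PadamP converges to a strict saddle from an open set of initial points, however far the schedule is scaled down. Without the projection, the basin of this saddle is a null set for small learning rates. The exponent $3/2$ is sharp for the radial saddles of scale-invariant losses with a norm regularizer. For analytic objectives of this kind and $\eta_t\propto t^{-a}$, the transition is at $a=2/3$. At a constant learning rate, momentum $\beta_1>1/\sqrt3$ produces a second trap. It is a nondegenerate saddle, persists under perturbation of the objective, and also affects AdamP.

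## 1 Introduction

Adam [1] divides a moving average of gradients by the square root of a moving average of their squares. Padam [2] replaces this root by a power $p\le1/2$. For scale-invariant weights, Arora et al. [3] showed that growth of the weight norm acts as a decay of the learning rate. Heo et al. [4] proposed AdamP to slow this growth. It projects out the radial component of the update whenever the cosine between weights and gradient is below a threshold, and they expected it to inherit the guarantees of gradient descent. Li and Zhang [5] combined Padam and AdamP into PadamP and multiplied the threshold by the learning rate. Their convergence statement concerns first-order stationarity.

The guarantees of gradient descent go further than stationarity. Lee et al. [6] proved that it avoids strict saddles from almost every initial point. Panageas et al. [7] and Muşat and Boumal [8] treated vanishing step sizes. Barakat et al. [9] proved avoidance for Adam-type methods with exciting noise. The positive result closest to our setting is [10], which handles a discontinuous line-search rule by showing that its decisions eventually stop changing. Failure of avoidance has been reported for a method in sparse optimization [11]. We know of no work on this question for the projection test.

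The test of PadamP looks harmless. On weights that are not scale-invariant, it typically acts in a layer whose thickness tends to zero. However, its decision can change infinitely often along a convergent run, and this is enough to defeat a direction of negative curvature. The contributions are the following.

(i) For all $p\in(0,1/2]$, all moment coefficients, and every regular schedule with $\sum\eta_t^{3/2}<\infty$, a strict saddle can attract an open set, even with arbitrarily small learning rates.

(ii) A converse holds for scale-invariant losses with a norm regularizer. The trap disappears if $\sum\eta_t^{3/2}=\infty$, if $p=0$, or if the projection is removed.

(iii) At a constant learning rate, with $\beta_1>1/\sqrt3$ and any sufficiently small threshold, a nondegenerate saddle attracts an open set at a linear rate, for an open set of objectives.

## 2 Preliminaries

### 2.1 Notation

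Norms are Euclidean, and powers and quotients of vectors are taken coordinatewise. For a position $\theta\ne0$, put $\hat\theta=\theta/\|\theta\|$ and $\Pi_\theta a=a-\langle\hat\theta,a\rangle\hat\theta$. The letters $C,c$ denote positive constants that may change from line to line. A null set is a set of Lebesgue measure zero.

### 2.2 PadamP, Strict Saddle and Basin

**PadamP.** Fix $d\ge2$, $\beta_1,\beta_2\in[0,1)$, $p\in[0,1/2]$, $\epsilon>0$ and $\delta\ge0$. Starting from $\theta_1\in\mathbb R^d$ and $m_0=v_0=0$, with exact gradients $g_t=\nabla f(\theta_t)$, set

$$m_t=\beta_1m_{t-1}+(1-\beta_1)g_t,\qquad v_t=\beta_2v_{t-1}+(1-\beta_2)g_t^2,$$

$$\hat m_t=\frac{m_t}{1-\beta_1^t},\qquad \hat v_t=\frac{v_t}{1-\beta_2^t},\qquad P_t=\frac{\hat m_t}{(\hat v_t+\epsilon)^p},$$

$$\theta_{t+1}=\theta_t-\eta_tq_t,\qquad q_t=\begin{cases}\Pi_{\theta_t}P_t&\text{if }|\langle\hat\theta_t,g_t\rangle|<\tau_t\|g_t\|,\\ P_t&\text{otherwise.}\end{cases}\tag{1}$$

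Here $\tau_t=\delta\eta_t/\sqrt d$. This is Algorithm 2 of [5], with $\epsilon$ placed as in the analysis there. We call the two kinds of step *projected* and *free*. Taking $\delta=0$ removes the projection. AdamP uses the threshold $\delta/\sqrt d$ and the denominator $\sqrt{\hat v_t}+\epsilon$.

**Strict Saddle and Basin.** A strict saddle is a stationary point $\theta^*$ whose Hessian has a negative eigenvalue. Let $\mathcal B$ be a closed ball centred at $\theta^*$ with $0\notin\mathcal B$. The *basin* is the set of $\theta_1$ whose run stays in $\mathcal B$ and converges to $\theta^*$.

**Normalization.** Let $\rho=\|\theta^*\|$, $x=\theta/\rho$ and $f(\theta)=\rho\sqrt\epsilon\,f_0(x)$. Then $x_t$ follows (1) on $f_0$, with $\epsilon=1$, the same thresholds $\tau_t$, and step sizes

$$\alpha_t=\epsilon^{1/2-p}\eta_t/\rho.\tag{2}$$

The saddle becomes a unit vector $n$. Near $n$ we use the coordinates

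$$z(x)=\|x\|-1,\qquad y(x)=x/\langle x,n\rangle-n\in n^\perp .$$

## 3 PadamP near a Strict Saddle

### 3.1 Two Trapping Mechanisms

**Adaptivity and a Shrinking Layer.** Suppose that the unstable direction is radial, and write $G=\|g\|$. The test holds in a layer $|z|\lesssim\eta G$, where the radius is almost frozen. Outside the layer, the expansion $g/(1+g^2)^p=g-pg^3+\cdots$ supplies a radial force of order $pG^3$, which can point towards the layer. At the edge of the layer, this force beats the repulsion of the saddle when $G^2\gg\eta$. The iterates then follow the layer as it closes on the saddle. This is a sliding motion in the sense of Filippov [12]. Since the length $\sum\eta_tG_t$ should be finite, the series $\sum\eta_t^{3/2}$ appears.

**Momentum and Periodic Projection.** At a constant learning rate, the radial momentum can be large when the radial gradient is zero. Removing it gives the iterate an impulse, and periodic switching of this kind can stabilize an unstable linear system [13]. The difficulty is that the switching times are not ours to choose. We construct a saddle at which the test itself selects every fourth step, and at which this pattern is stabilizing.

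### 3.2 Assumptions and Convergence Analysis

**Assumption 1.** The sequence $\eta_t>0$ is non-increasing, $\sum\eta_t=\infty$, $\sum\eta_t^2<\infty$, and $\eta_{t+1}/\eta_t\to1$.

This is the learning-rate assumption of [5], together with a regularity condition.

**Assumption 2.** Near $\mathcal B$, we have $f(\theta)=F(\theta)+R(\|\theta\|)$ with $F,R$ of class $C^3$. The loss $F$ is scale-invariant on the half-space $\langle\theta,\theta^*\rangle>0$ and convex on the hyperplane $\theta^*+(\theta^*)^\perp$. Moreover $\nabla F(\theta^*)=0$, $R'(\rho)=0$ and $R''(\rho)<0$.

Thus $\theta^*$ is a strict saddle whose unstable direction is radial. In Theorems 1 and 2, PadamP is run with learning rates $\nu\eta_t$, and hence with thresholds $\nu\delta\eta_t/\sqrt d$.

**Theorem 1.** *Let $p,\delta>0$, let Assumption 1 hold, and suppose that $\sum\eta_t^{3/2}<\infty$. There are a compactly supported $C^\infty$ objective satisfying Assumption 2 and a nonempty open set that lies in the basin of $\theta^*$ for every $\nu\in(0,1]$.*

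**Theorem 2.** *Let Assumption 1 hold, let $f$ be $C^3$ near $\mathcal B$, and let $\theta^*$ be a strict saddle. For all sufficiently small $\nu>0$, the basin is null in each of the following cases.*

*(a) $\delta=0$.*

*(b) Assumption 2 holds, either $d=2$ or $f$ is analytic near $\theta^*$, and either $\sum\eta_t^{3/2}=\infty$ or $p=0$.*

Call an objective *trapping* if it satisfies Assumption 2 and its basin is non-null for arbitrarily small $\nu$. The two theorems and the examples of Section 4 give the threshold.

**Corollary 3.** *Let $p,\delta>0$. For $d=2$, under Assumption 1, a trapping objective exists if and only if $\sum\eta_t^{3/2}<\infty$. For any $d\ge2$ and $\eta_t=\eta_1t^{-a}$ with $1/2<a\le1$, a trapping objective that is analytic near $\theta^*$ exists if and only if $a>2/3$.*

The last result concerns constant learning rates, which many of the experiments in [5] use.

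**Theorem 4.** *For every $\beta_1\in(1/\sqrt3,1)$ there is $\tau_0>0$ with the following property. Consider (1) with $d\ge4$, any $\beta_2,p,\epsilon$, any constant learning rate $\eta$, and any constant threshold $\tau\in(0,\tau_0)$. There are a compactly supported $C^\infty$ function $f$ and a nonempty open set $U$ such that, on every objective sufficiently close to $f$ in $C^2$, all runs from $U$ converge linearly to a strict saddle with nonsingular Hessian. The same holds with the denominator $\sqrt{\hat v_t}+\epsilon$.*

In particular, at $\beta_1=0.9$ the theorem covers PadamP at every sufficiently small constant learning rate, and AdamP with $\delta=0.1$ in every sufficiently large dimension. The proofs are in the appendices.

## 4 Examples

Let $\eta_t=\eta_1t^{-a}$ and $n=(1,2,0,\dots,0)/\sqrt5$. For even $N$, consider the analytic function

$$f_0(x)=\frac{\|y(x)\|^N}{N}-\frac{(\|x\|-1)^2}{2}.$$

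By Lemma 7 and (2), the objective $\rho\sqrt\epsilon f_0(\theta/\rho)$ is trapping for large $\rho$ if some positive sequence $\sigma_t\to0$ satisfies

$$\sigma_t-\sigma_{t+1}\ge c\,\eta_t\sigma_t^{N-1},\qquad \sigma_t^{2N-2}/\eta_t\to\infty .$$

Substitution verifies the following choices.

| Degree | Schedule | $\sigma_t$ |
|---|---|---|
| $N=2$ | $a=1$ | $t^{-1/4}$ |
| $N\ge4$ | $\frac{2N-2}{3N-4}<a<1$ | $t^{-(1-a)/(N-2)}$ |

The saddle in the first row is nondegenerate. The lower bound in the second row decreases to $2/3$ as $N\to\infty$, so every $a\in(2/3,1]$ is covered.

## 5 Conclusion

Shrinking the projection threshold with the learning rate does not make the projection negligible. Combined with any positive amount of adaptivity, the test can make a strict saddle attractive. For the radial saddles considered here, the series $\sum\eta_t^{3/2}$ decides whether this can happen. At constant learning rates, momentum gives a separate and robust trap.

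All results are worst-case statements about exact gradients. The converse in Theorem 2(b) is proved only for the class stated there. Arbitrary saddles under slowly decaying schedules, minibatch noise, and smaller $\beta_1$ in Theorem 4 remain open.

## Appendix A: Proof of Some Lemmas

Appendices A and B use the normalization (2), with $f$ in place of $f_0$, and Assumption 1. Put $G_t=\|g_t\|$ and $h_t=\langle\hat x_t,g_t\rangle$.

Fix $\varrho>1$ with $\varrho^4\max(\beta_1,\beta_2)<1$. Assumption 1 gives $\alpha_k\le C\varrho^{t-k}\alpha_t$ for $k\le t$. We have $\hat m_t=\sum_{k\le t}w_{t,k}g_k$, where the weights sum to one and $0\le w_{t,k}\le\beta_1^{t-k}$. The same holds for $\hat v_t$, with $g_k^2$ and $\beta_2$. Thus averaging absorbs any factor $(t-k)^2\varrho^{4(t-k)}$ into a constant.

The constants in Lemmas 5 and 6 do not depend on the thresholds, and do not change when $(\alpha_t)$ is scaled down.

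**Lemma 5.** *Let $f$ be $C^3$ near $\mathcal B$, let $\alpha_1$ be small, and suppose that $x_1,\dots,x_t\in\mathcal B$. For $k\le t$,*

$$G_k\le\varrho^{t-k}G_t,\qquad \|x_k-x_t\|\le C(t-k)\varrho^{2(t-k)}\alpha_tG_t,\tag{3}$$

$$P_t=g_t+O\big((\alpha_t+pG_t^2)G_t\big),\tag{4}$$

$$\langle\hat x_t,P_t\rangle=\sum_kw_{t,k}h_k-p\langle\hat x_t,g_t^3\rangle+O(\alpha_tG_t^2+pG_t^5).\tag{5}$$

*Proof.* If the first bound in (3) holds at time $t$, then $\|q_t\|\le\|\hat m_t\|\le CG_t$. Hence $\|g_{t+1}-g_t\|\le C\alpha_tG_t$, and $G_t\le\varrho G_{t+1}$ when $\alpha_1$ is small. This proves the first bound by induction. Summing the steps from $k$ to $t$ proves the second.

Averaging now gives $\hat m_t=g_t+O(\alpha_tG_t)$ and $\hat v_t=g_t^2+O(\alpha_tG_t^2)$. Therefore

$$P_t=\hat m_t-pg_t^3+O(\alpha_tG_t^3+pG_t^5),$$

which implies (4). For (5), also average the identity $\langle\hat x_t,g_k\rangle=h_k+O(\|x_t-x_k\|G_k)$. ∎

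**Lemma 6.** *In the setting of Lemma 5, consider two runs $x_k,\tilde x_k$ in $\mathcal B$ that make the same projection decisions at steps $1,\dots,t$. Write $\Delta$ for differences between the runs, and $\Delta_k=x_k-\tilde x_k$. Then*

$$\|\Delta_t\|\le\varrho\|\Delta_{t+1}\|,\qquad\|\Delta q_t\|\le C\|\Delta_t\|,\qquad \|\Delta(P_t-g_t)\|\le C(\alpha_t+G_t+\tilde G_t)\|\Delta_t\|.$$

*Proof.* For a fixed decision, $q_t$ is a Lipschitz function of $(x_t,\hat m_t,\hat v_t)$. If $\|\Delta_k\|\le\varrho^{t-k}\|\Delta_t\|$ for all $k\le t$, then $\Delta\hat m_t$, $\Delta\hat v_t$ and $\Delta q_t$ are $O(\|\Delta_t\|)$. For small $\alpha_1$ this gives $\|\Delta_t\|\le\varrho\|\Delta_{t+1}\|$, and the first two claims follow by induction.

Write $\Delta g_k=H_k\Delta_k$, where $H_k$ is the mean Hessian on the segment from $\tilde x_k$ to $x_k$. Since $\|H_{k+1}-H_k\|\le C\alpha_k$, we have $\|\Delta g_{k+1}-\Delta g_k\|\le C\alpha_k\|\Delta_k\|$. Averaging gives $\|\Delta(\hat m_t-g_t)\|\le C\alpha_t\|\Delta_t\|$. Finally, $P-\hat m=\hat m((1+\hat v)^{-p}-1)$ has derivative $O(\|\hat m\|+\|\hat v\|)$ with respect to $(\hat m,\hat v)$. This derivative is $O(G_t+\tilde G_t)$ between the two runs. ∎

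**Lemma 7.** *Let $p,\delta>0$ and $n=(1,2,0,\dots,0)/\sqrt5$. Let $\varphi$ be convex on $[0,\infty)$, with $\varphi(\|y\|)$ smooth. Suppose that $\gamma=\varphi'$ satisfies $\gamma(0)=0$, and that $\gamma>0$ and $\gamma'\le1$ on some interval $(0,\bar s)$. Suppose also that there are $\kappa_0>0$ and positive numbers $\sigma_t\to0$ such that*

$$\sigma_{t+1}\le\sigma_t-\kappa_0\eta_t\gamma(\sigma_t)\ \text{ for large }t,\qquad \gamma(\sigma_t)^2/\eta_t\to\infty.\tag{6}$$

*Let $f=\varphi(\|y\|)-z^2/2$, and let $\mathcal B$ have radius $1/2$. For small $\kappa>0$, one nonempty open set lies in the basin of $n$ for all the choices $\alpha_t=\nu\kappa\eta_t$, $\tau_t=\nu\delta\eta_t/\sqrt d$ with $0<\nu\le1$.*

*Proof.* Put $s=\|y\|$, $u=y/s$, $\chi=z/\gamma(s)^3$ and $b=p/25$. The unit vector $u_0=(-2,1,0,\dots,0)/\sqrt5$ is orthogonal to $n$, and $p\langle n,u_0^3\rangle=-6b$. For small $s_0$, define

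$$\Omega=\{0<s<s_0,\ 0<\chi<b,\ \|u-u_0\|<\sqrt{s_0}\},$$

$$U=\{s_0/2<s<s_0,\ 0<\chi<b/2,\ \|u-u_0\|<\sqrt{s_0}/2\}.$$

Choose $T$ such that $\sigma_T\le s_0/4$ and, for $t\ge T$, both the inequality in (6) and $\gamma(\sigma_t)^2\ge4\tau_t/b$ hold. Then choose $\kappa$ so small that Lemma 5 applies and

$$\alpha_t\le\tau_t,\qquad 2\alpha_t\le\kappa_0\eta_t,\qquad \alpha_1\le\gamma(s_0/4)^2,\qquad \sum_{t\le T}\alpha_t\le\tfrac1{20}.$$

Once these conditions hold for $\nu=1$, they hold for all $\nu\le1$.

Let $x_1\in U$. We prove by induction that $x_t\in\Omega$, that $s_t\ge s_0/4$ for $t\le T$, and that $s_t\ge\sigma_t$ for $t\ge T$. Assume this up to time $t$ and write $\gamma_t=\gamma(s_t)$. Then $\alpha_t\le\gamma_t^2$ and $\gamma_t\le s_t$.

*Tangential motion.* In $\Omega$, the differential of $y$ is $\Pi_n+O(s)$, so $g_t=\gamma_t(u_t+O(s_t))$. By (4) and $\langle\hat x_t,u_t\rangle=O(s_t)$, both kinds of step have $q_t=\gamma_t(u_t+O(s_t))$. Hence $y_{t+1}=y_t-\alpha_t\gamma_t(u_t+O(s_t))$, and

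$$s_{t+1}=s_t-\alpha_t\gamma_t(1+O(s_t)),\qquad\|u_{t+1}-u_t\|\le C(s_t-s_{t+1}).\tag{7}$$

The total change of $u$ is at most $Cs_0<\sqrt{s_0}/2$. Before time $T$, the bound $s_{t+1}\ge(1-2\alpha_t)s_t$ keeps $s$ above $s_0/4$. From time $T$ on, (6) and the monotonicity of $s\mapsto s-2\alpha_t\gamma(s)$ give $s_{t+1}\ge\sigma_{t+1}$. Since $\gamma'\le1$, we also have

$$\gamma_{t+1}^3\ge(1-4\alpha_t)\gamma_t^3.\tag{8}$$

*Free steps.* Here $h_k=-z_k$. By (3), the average $\bar z_t=\sum_kw_{t,k}z_k$ lies between $0$ and $b\gamma_t^3(1+O(\alpha_t))$. Thus (5) gives, for small $s_0$,

$$z_{t+1}-z_t=\alpha_t\big(\bar z_t-6b\gamma_t^3+O(\sqrt{s_0}\,\gamma_t^3)\big)\in[-7b\alpha_t\gamma_t^3,\,-4b\alpha_t\gamma_t^3].$$

The step is free, so $z_t\ge\tau_tG_t\ge\alpha_t\gamma_t/2$. Therefore $z_{t+1}>0$. By (8) and $\chi_t<b$,

$$\chi_{t+1}\le\frac{\chi_t-4b\alpha_t}{1-4\alpha_t}\le\chi_t .$$

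*Projected steps.* Now $0\le z_{t+1}-z_t\le C\alpha_t^2\gamma_t^2\le b\alpha_t\gamma_t^3$. By (8), $0<\chi_{t+1}\le\chi_t+10b\alpha_t$. Before time $T$, these increases add up to at most $b/2$. For $t\ge T$, the test gives $z_t<2\tau_t\gamma_t$, so $\chi_t<2\tau_t/\gamma_t^2\le b/2$. In both cases $\chi_{t+1}<b$.

This closes the induction. By (7), $s_t$ decreases and $\sum\alpha_t\gamma(s_t)<\infty$. As $\sum\alpha_t=\infty$, we get $s_t\to0$. Then $z_t\to0$ as well, so $x_t\to n$. ∎

## Appendix B: Proof of Theorems 1 and 2

### B.1 Proof of Theorem 1

It suffices to construct $\varphi$ and $\sigma_t$ as in Lemma 7. We then take $\rho$ large in (2) and multiply the objective by a cutoff that equals one near $\mathcal B$.

Let $S_t=\sum_{k\le t}\eta_k$, and put $a(S)=\sqrt{\eta_t}$ on $[S_{t-1},S_t)$. This function is non-increasing, with integral $\sum\eta_t^{3/2}$. Hence $\sum_{j\ge0}2^ja(2^{j-1})<\infty$. Choose a summable sequence $c_j\ge(j+1)^{-2}$ with $c_j/(2^ja(2^{j-1}))\to\infty$, and set

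$$\Gamma(S)=\sum_{j\ge0}\frac{c_j2^j}{(2^j+S)^2}.$$

The function $\Gamma$ is decreasing and integrable, and $|\Gamma^{(k)}(S)|\le(k+1)!\,\Gamma(S)/S^k$. On $[2^{j-1},2^j]$ it is at least $c_j2^{-j}/4$. Therefore $\Gamma/a\to\infty$, and $c/\log^2S\le S\Gamma(S)\le C$ for large $S$.

Define $s(S)=\int_S^\infty\Gamma$ and $\gamma(s(S))=\Gamma(S)$. Then $\gamma$ is increasing. Since $d/ds=-\Gamma^{-1}d/dS$,

$$|\gamma^{(k)}(s(S))|\le C_k\frac{\Gamma(S)}{(S\Gamma(S))^k}\le C_k\frac{\log^{2k}S}{S}\longrightarrow0 .$$

So $\gamma$ vanishes to infinite order at $0$. Extend it from a neighbourhood of $0$ to a smooth non-decreasing function, and let $\varphi(s)=\int_0^s\gamma$. Then $\varphi(\|y\|)$ is smooth and convex in $y$.

Finally, take $\sigma_t=s(S_{t-1})$. For large $t$,

$$\sigma_t-\sigma_{t+1}\ge\eta_t\Gamma(S_t)\ge\tfrac12\eta_t\gamma(\sigma_t).$$

Also $\gamma(\sigma_t)/\sqrt{\eta_t}=\Gamma(S_{t-1})/a(S_{t-1})\to\infty$. This proves (6). ∎

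### B.2 Proof of Theorem 2

Take $\nu$ small enough for Lemmas 5 and 6. As in [10], we divide the basin into countably many classes according to a time $T$ and the decisions before $T$. On each class, $x_1$ is a Lipschitz function of $x_T$ by Lemma 6. It therefore suffices to show that the values of $x_T$ in each class form a null set.

**Part (a).** We use the usual cone argument. Fix a small $\kappa>0$, and consider the runs with $\alpha_t+\|x_t-n\|\le\kappa$ for all $t\ge T$. Let $H=\nabla^2f(n)$. For two such runs, Lemma 6 gives

$$\Delta_{t+1}=(I-\alpha_tH)\Delta_t+O(\kappa\alpha_t\|\Delta_t\|).$$

Let $\Delta_t^-$ and $\Delta_t^+$ be the components in the negative and nonnegative spectral subspaces of $H$. Then $Q_t=\|\Delta_t^-\|^2-\|\Delta_t^+\|^2$ satisfies

$$Q_{t+1}\ge Q_t+\alpha_t\big(c\|\Delta_t^-\|^2-C\kappa\|\Delta_t\|^2\big).$$

If $Q_T>0$, then $Q_t$ never decreases, which contradicts $\Delta_t\to0$. Thus $\|\Delta_T^-\|\le\|\Delta_T^+\|$. The points $x_T$ lie in a Lipschitz graph over a proper subspace, which is null.

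**Part (b).** By (a), we may assume $\delta>0$. Consider a run in the basin with $x_1\ne n$. By (3), $G_t>0$ for all $t$, since otherwise the run would be constant. Put

$$\mu=-R''(1),\qquad e_t=\alpha_t+pG_t^2,\qquad G_t^*=\sup_{k\ge t}G_k .$$

Note that $h_t=R'(\|x_t\|)=-(\mu+o(1))z_t$ and $\Pi_x\nabla f=\nabla F$.

Write $F=\Phi(y)$ with $\Phi$ convex. Since $y$ is a submersion, $\|\nabla\Phi(y)\|\le C\|\nabla F\|$ on $\mathcal B$. Taylor expansion of $y$ and monotonicity of $\nabla\Phi$ give

$$\langle\nabla F(x)-\nabla F(\tilde x),x-\tilde x\rangle\ge-C\big(\|\nabla F(x)\|+\|\nabla F(\tilde x)\|\big)\|x-\tilde x\|^2.\tag{9}$$

In particular $\nabla^2F\succeq-C\|\nabla F\|I$.

*Step 1: the run has finite length.* A projected step has $|h_t|\le C\alpha_tG_t$. Hence (4) gives $q_t=g_t+O(e_tG_t)$ at every step. For large $t$, it follows that $f(x_{t+1})\le f(x_t)-\alpha_tG_t^2/2$. Therefore $\sum\alpha_te_t<\infty$. Also

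$$z_{t+1}=z_t-\alpha_th_t+O(\alpha_te_tG_t).\tag{10}$$

For large $t$, this gives $|z_{t+1}|\ge|z_t|+\alpha_t|h_t|-C\alpha_te_tG_t$. Since $z_t\to0$, summation yields

$$\sum_{k\ge t}\alpha_k|h_k|\le C\sum_{k\ge t}\alpha_ke_kG_k=o(G_t^*).\tag{11}$$

We claim that $\sum\alpha_tG_t<\infty$. If $d=2$, then $y$ is a scalar, $y\Phi'(y)\ge0$, and

$$y_{t+1}=y_t-\alpha_t\|\nabla y(x_t)\|^2\Phi'(y_t)+O(\alpha_te_tG_t).$$

For large $t$, we obtain $|y_{t+1}|\le|y_t|-c\alpha_t\|\nabla F(x_t)\|+C\alpha_te_tG_t$. Summing this and using (11) proves the claim.

If $f$ is analytic, we use the argument of [14]. The Łojasiewicz inequality states that $|f(x)-f(n)|^\vartheta\le C\|\nabla f(x)\|$ near $n$, for some $\vartheta\in(0,1)$. With $D_t=f(x_t)-f(n)$, it gives, for large $t$,

$$\alpha_tG_t\le C(D_t-D_{t+1})D_t^{-\vartheta}\le C(D_t^{1-\vartheta}-D_{t+1}^{1-\vartheta}),$$

and the claim follows.

*Step 2: the gradient is almost decreasing.* We have $g_{t+1}=(I-\alpha_t\nabla^2f(x_t))g_t+O(\alpha_te_tG_t)$. The Hessian of the regularizer maps $g_t$ to

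$$R''(\|x_t\|)h_t\hat x_t+h_t\Pi_{x_t}g_t/\|x_t\|=O(|h_t|).$$

By the lower bound on $\nabla^2F$, we get

$$G_{t+1}\le\big(1+C\alpha_t(G_t+e_t)\big)G_t+C\alpha_t|h_t|.$$

Step 1 and (11) now give $G_t^*\le(1+o(1))G_t+o(G_t^*)$. Hence $G_t^*\le2G_t$ for large $t$.

*Step 3: only finitely many steps are free.* By (10), $|z_{j+1}-z_j|\le C\alpha_j(|z_j|+e_jG_j)$. Insert $|z_j|\le|z_t|+\|x_j-x_t\|$ and use (3). For $k\le t$, this gives

$$|h_k-h_t|\le C(t-k)^2\varrho^{4(t-k)}\alpha_t(|z_t|+e_tG_t).$$

At a free step, $\alpha_tG_t\le C|z_t|$. At such steps, (5) therefore becomes

$$\langle\hat x_t,q_t\rangle=-(\mu+o(1))z_t+O(pG_t^3).$$

Define

$$Z_t=\|x_t\|^2-1+\sum_{k\ge t}\alpha_k^2\|q_k\|^2 .$$

The sum is at most $C\alpha_tG_t^*\sum_{k\ge t}\alpha_kG_k=o(\alpha_tG_t)$, and $Z_t\to0$. Since $Z_{t+1}-Z_t=-2\alpha_t\langle x_t,q_t\rangle$, projected steps preserve $Z_t$. At late free steps, $Z_t=(2+o(1))z_t$, so

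$$|Z_t|\ge c\alpha_tG_t,\qquad Z_{t+1}=\big(1+(\mu+o(1))\alpha_t\big)Z_t+O(p\alpha_tG_t^3).\tag{12}$$

Suppose that infinitely many steps are free. Then $Z_t\ne0$ infinitely often. As $Z_t\to0$, infinitely many steps satisfy $|Z_{k+1}|<|Z_k|$; call these *contracting*. By (12), a late contracting step satisfies

$$c\alpha_kG_k\le|Z_k|\le CpG_k^3,\qquad |Z_{k+1}|\ge|Z_k|/2 .$$

This is impossible if $p=0$. If $p>0$, it gives $G_k^2\ge c\alpha_k$, and hence $|Z_{k+1}|\ge c\alpha_k^{3/2}$.

For large $t$, choose consecutive contracting steps $k<t\le l$. Using Step 2,

$$c\alpha_t^{3/2}\le c\alpha_k^{3/2}\le|Z_{k+1}|\le|Z_l|\le CG_l^3\le CG_t^3 .$$

Thus $\alpha_t^{3/2}\le C\alpha_tG_t$ for all large $t$. Step 1 then gives $\sum\eta_t^{3/2}<\infty$, contrary to the hypothesis.

*Step 4: the remaining runs form a null set.* Fix a small $\kappa>0$. By Steps 1 and 3, every run under consideration has a time $T$ such that all steps $t\ge T$ are projected and $\sum_{t\ge T}\alpha_t(\alpha_t+G_t)\le\kappa$.

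Take two runs in the same class. For $t\ge T$, we have $q_t=\nabla F(x_t)+\Pi_{x_t}(P_t-g_t)$. Lemma 6, (4) and (9) give

$$\|\Delta_{t+1}\|^2\le\big(1+C\alpha_t(\alpha_t+G_t+\tilde G_t)\big)\|\Delta_t\|^2,$$

so $\|\Delta_t\|\le2\|\Delta_T\|$. Both runs satisfy $\|x_T\|^2=1-\sum_{t\ge T}\alpha_t^2\|q_t\|^2$. Subtracting these identities,

$$\big|\|x_T\|^2-\|\tilde x_T\|^2\big|\le C\sum_{t\ge T}\alpha_t^2\|\Delta_t\|\le C\kappa\|\Delta_T\|.$$

For small $\kappa$, the radius $\|x_T\|$ is therefore a Lipschitz function of the direction $\hat x_T$ on the class. Such a graph is null. ∎

## Appendix C: Proof of Theorem 4

Write $\beta=\beta_1$. The symbols introduced below are local to this appendix.

### C.1 The Linear Model

Let $H=\operatorname{diag}(\lambda_i)$ and let $n$ be a unit vector. On pairs of position and momentum, define

$$A(x,b)=(x-\beta b-Hx,\ \beta b+Hx).$$

This is a free heavy-ball step. With $u=(n,0)$ and $\ell=(0,n)$, a projected step is $(I+u\ell^\top)A$. Three free steps followed by a projected step give

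$$M=(I+u\ell^\top)A^4 .$$

**Lemma 8.** *If $\beta\in(1/\sqrt3,1)$ and $d\ge4$, there are $n$ and a nonsingular $H$ with a negative eigenvalue such that the following hold.*

1. *$M$ has a simple eigenvalue $\xi\in(0,1)$, with eigenvector $w$, and all other eigenvalues have modulus less than $\xi$.*
2. *Write $A^jw=(x^{(j+1)},b^{(j)})$. Then $\langle n,Hx^{(j)}\rangle$ is nonzero for $j=1,2,3$ and zero for $j=4$. Also $\langle n,b^{(0)}\rangle>0$.*
3. *The third coordinates satisfy $x^{(1)}_3>\dots>x^{(4)}_3>0$ and $b^{(0)}_3>0$.*

*Proof.* The block of $A$ belonging to $\lambda$ is $A_\lambda=\begin{pmatrix}1-\lambda&-\beta\\ \lambda&\beta\end{pmatrix}$. Its eigenvalues $\zeta,\zeta'$ have product $\beta$ and sum $\sigma=1+\beta-\lambda$, so $\lambda=(1-\zeta)(1-\zeta')$. Put $U_j=(\zeta^j-\zeta'^j)/(\zeta-\zeta')$. Then

$$(U_0,\dots,U_4)=(0,\ 1,\ \sigma,\ \sigma^2-\beta,\ \sigma^3-2\beta\sigma).$$

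For $0\le j\le4$, the lower left entry of $A_\lambda^j(\xi-A_\lambda^4)^{-1}$ is

$$R_j(\lambda,\xi)=\frac{\lambda}{\zeta-\zeta'}\Big(\frac{\zeta^j}{\xi-\zeta^4}-\frac{\zeta'^j}{\xi-\zeta'^4}\Big)=\frac{\lambda(\xi U_j+\beta^jU_{4-j})}{(\xi-\zeta^4)(\xi-\zeta'^4)}.\tag{13}$$

Take $w=(\xi-A^4)^{-1}u$, and put $B_j=\langle n,b^{(j)}\rangle=\sum_in_i^2R_j(\lambda_i,\xi)$. Then

$$\det(\xi-M)=(1-B_4)\det(\xi-A^4),\qquad Mw=\xi w+(B_4-1)u,$$

$$B_0=B_4/\xi,\qquad \langle n,Hx^{(j)}\rangle=B_j-\beta B_{j-1}.\tag{14}$$

We will arrange that $B_4=1$ and $B_3=1/\beta$.

*Step 1: stabilizing the saddle.* Take $\lambda_1=2$, so that $\sigma=\beta-1$. By (13),

$$R_4(2,1)=\frac{4\beta-1-\beta^2}{4\beta(1-\beta)}>1,$$

because $3\beta^2>1$. The numbers $R_1(2,1)$, $R_2(2,1)$ and $R_3(2,1)$ have the signs of $1+\beta(\sigma^2-\beta)$, $\sigma(1+\beta^2)$ and $(1-\beta)(1-2\beta-\beta^2)$. These signs are $+,-,-$.

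Choose $n_1^2+n_2^2=1$ such that $\vartheta=n_1^2R_4(2,1)$ is less than one, but so close to one that $n_2^2>4(1-\vartheta)$. Let $\lambda_2=-\mu$, and let $M_2$ be the matrix $M$ for these two coordinates.

At $\mu=0$, the characteristic polynomial of $M_2$ is $(\xi-1)(\xi-\beta^4)Q(\xi)$, where

$$Q(\xi)=(\xi-\zeta^4)(\xi-\zeta'^4)-2n_1^2U_4\xi .$$

Here $U_4>0$ and the conjugate pair $\zeta,\zeta'$ belong to $\lambda_1$. We have $Q(0)=\beta^4<1$, $Q(-1)>0$ and $Q(1)=|1-\zeta^4|^2(1-\vartheta)>0$. Hence both roots of $Q$ lie inside the unit circle.

The larger eigenvalue of $A_{-\mu}$ is $1+\mu/(1-\beta)+O(\mu^2)$. By (13) and the determinant formula, the simple eigenvalue $1$ of $M_2$ moves to

$$1+\frac{\mu}{1-\beta}\Big(4-\frac{n_2^2}{1-\vartheta}\Big)+O(\mu^2).$$

Thus $M_2$ has spectral radius less than one for small $\mu>0$.

*Step 2: the desired radial momenta.* Put $c_j=n_1^2R_j(2,\xi)+n_2^2R_j(-\mu,\xi)$ and $r=\xi^{1/4}$. Define $Y_\pm$ by requiring that

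$$\bar B_j=c_j+Y_+r^{j-4}+Y_-(-r)^{j-4}\tag{15}$$

satisfy $\bar B_4=1$ and $\bar B_3=1/\beta$.

Consider first $\xi=1$ and $\mu\downarrow0$. By (13), $R_j(-\mu,1)\to1/4$. In this limit,

$$c_1>\tfrac14>c_2,c_3,\qquad c_4=\vartheta+n_2^2/4\in(1,\tfrac54)$$

holds if the bound $\tfrac14$ in the first chain is read as $n_2^2/4$; that is, $c_1>n_2^2/4>\max(c_2,c_3)$. Hence $Y_++Y_-=1-c_4\in(-1/4,0)$ and $Y_+-Y_-=1/\beta-c_3>3/4$. It follows that $Y_+>0>Y_-$. Moreover,

$$\bar B_0=1,\qquad \bar B_1=1/\beta+c_1-c_3>1/\beta,\qquad \bar B_2=1+c_2-c_4<1 .$$

So the numbers $\bar B_j-\beta\bar B_{j-1}$, for $j=1,2,3$, have signs $+,-,+$.

Fix a small $\mu>0$, and then fix $\xi<1$ close to one. The signs of $Y_\pm$ and of these three differences persist, and $\xi$ exceeds both $\beta^2$ and the spectral radius of $M_2$.

*Step 3: realizing (15).* For small $\kappa>0$, choose $\lambda_3,\lambda_4$ such that $A_{\lambda_3}$ and $A_{\lambda_4}$ have the eigenvalues $(\xi-\kappa)^{1/4}$ and $-(\xi-\kappa)^{1/4}$, respectively. Both $\lambda_3$ and $\lambda_4$ are positive. Since $r>\beta/r$, formula (13) gives, as $\kappa\to0$,

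$$\kappa R_j(\lambda_3,\xi)\to k_+r^{j-4},\qquad \kappa R_j(\lambda_4,\xi)\to k_-(-r)^{j-4},\qquad k_+>0>k_- .$$

Set $n_3^2=\kappa y_+/k_+$ and $n_4^2=\kappa y_-/k_-$, and multiply $n_1^2,n_2^2$ by $1-n_3^2-n_4^2$. The equations $B_4=1$ and $B_3=1/\beta$ are affine in $y_\pm$, and they converge to the nonsingular system defining $Y_\pm$. For small $\kappa$, they have an exact solution with $y_\pm\to Y_\pm$. The squares $n_3^2,n_4^2$ are then positive, and $B_j\to\bar B_j$. Now $Mw=\xi w$, and (14) gives property 2.

As $\kappa\to0$, the eigenvalues of $M$ tend to those of $M_2$, together with $\beta^4/\xi$ twice and $\xi$ twice. One of the last two is exactly $\xi$. The other is exactly $\xi-\kappa$, because $A^4$ has a two-dimensional eigenspace for this value, and that space meets $\ker\ell^\top$ nontrivially. This proves property 1.

Take $n_3>0$. Then $b_3^{(j)}=(n_3k_+/\kappa)(r^{j-4}+o(1))$ and $\lambda_3x_3^{(j)}=b_3^{(j)}-\beta b_3^{(j-1)}$. Since $\beta<r<1$, property 3 follows.

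For $d>4$, add coordinates with $\lambda_i=2$ and $n_i=0$. They contribute eigenvalues of modulus $\beta^2<\xi$, and zero entries to $w$. ∎

### C.2 The Nonlinear Algorithm

Let $\tau_0$ be the smallest absolute cosine between $n$ and the vectors $Hx^{(1)},Hx^{(2)},Hx^{(3)},b^{(0)}$. It is positive and depends only on $\beta$. Fix $\tau\in(0,\tau_0)$, put $\theta^*=n$, and consider the quadratic

$$f_{\rm q}(\theta)=\frac{\epsilon^p}{2\eta(1-\beta)}\langle\theta-n,H(\theta-n)\rangle .$$

**An Invariant Cone.** Use the state $\omega_t=(\theta_t-n,\ \eta\epsilon^{-p}m_{t-1})$. A step of (1) on $f_{\rm q}$ applies $A$ or $(I+u\ell^\top)A$, with an error

$$O\big((\beta^t+\|\hat v_t\|+\|\omega_t\|)\|\omega_t\|\big).\tag{16}$$

Let $E$ be the $M$-invariant complement of $w$. Choose a norm $\|\cdot\|_*$ on $E$ in which $M$ has norm $\xi'<\xi$. Define

$$\mathcal K=\{aw+w':\ 0<a<a_0,\ w'\in E,\ \|w'\|_*<\chi a\}.$$

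Fix $\chi$ small, and let $e$ be a bound for the relative error in (16), with $e$ and $a_0$ small in comparison with $\chi$.

By Lemma 8, the four steps following a state in $\mathcal K$ are free, free, free and projected. For the last of these we use $Hx^{(4)}\ne0$, which follows from property 3. The resulting state has coefficient $(\xi+O(e))a$ along $w$, and its component in $E$ has norm at most $(\xi'\chi+O(e))a$. It lies in $\mathcal K$, with coefficient at most $(1+\xi)a/2$.

The vector $\hat v_t$ is an average of past squared gradients, so it remains small. Therefore a run converges linearly to $n$ if it enters $\mathcal K$ at a large time with all past gradients small.

**Entering the Cone from Zero Moments.** Choose $T$ large and then $a>0$ small. Put

$$g^\circ=\frac{a\epsilon^p\,b^{(0)}}{\eta(1-\beta^T)},\qquad D=\frac{\eta g^\circ}{((g^\circ)^2+\epsilon)^p},\qquad \theta_t=n+ax^{(1)}+(T+1-t)D\quad(t\le T+1).$$

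The vector $D/a$ is as close to $b^{(0)}$ as we wish. Suppose that the gradient equals $g^\circ$ at $\theta_1,\dots,\theta_T$. These steps are free, since $\tau<\tau_0$, and they have $\hat m_t=g^\circ$ and $\hat v_t=(g^\circ)^2$. The run therefore passes through the stated points and reaches $\omega_{T+1}=aw$.

Let $X(\theta)=(\theta-n)_3/a-x_3^{(1)}$. At $\theta_1,\dots,\theta_T$ we have $X>\frac34b_3^{(0)}$. At $n$, and at all later iterates on $f_{\rm q}$, property 3 and the smallness of $\chi,e$ give $X<\frac14b_3^{(0)}$.

Choose a smooth $f$ that equals $f_{\rm q}$ where $X\le\frac13b_3^{(0)}$ and equals $\langle g^\circ,\theta\rangle$ where $X\ge\frac12b_3^{(0)}$. Cut it off outside a large ball. The run from $\theta_1$ on $f$ converges linearly to the nondegenerate saddle $n$.

**Robustness.** The first $T$ decisions are given by strict inequalities, so $\omega_{T+1}$ depends continuously on the initial point and on the objective. An objective close to $f$ in $C^2$ has a nondegenerate strict saddle close to $n$. Centring the state at that saddle adds an arbitrarily small relative error to (16). Since $\mathcal K$ is open, the argument applies uniformly to nearby initial points and nearby objectives.

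The proof uses only that the denominator is continuous in $\hat v_t$, with the same positive value in every coordinate at $\hat v_t=0$. It therefore also applies to $\sqrt{\hat v_t}+\epsilon$, with $\epsilon$ in place of $\epsilon^p$. ∎
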